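\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb, amsmath, amsthm, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\coh}{\text{coh}}
\newcommand{\sld}{\text{sld}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{On the Degrees of Freedom Lost Under Square-Law Detection With Shot Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Square-law detection with shot noise (photon counting) is compared with shot-noise-limited coherent detection. The channel is arbitrary, provided that its output is a time-limited field with $n$ consecutive Fourier modes and, on average, at most $P$ photons per mode. For large $P$ and every input distribution, the information lost per mode is at most $(1-1/\sqrt2)\log P+O(\log\log P+n^{-1}\log P)$. The constant $1-1/\sqrt2\approx0.293$ is best possible. More generally, all pairs of pre-logs that the two receivers can attain together, as $n$ and $P$ grow, are determined.
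\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{square-law} detector measures the intensity of a complex-valued waveform and discards its phase. Square-law detection (SLD) is used in short-reach optical links, and it is the measurement that underlies phase retrieval. A naive count suggests that it forfeits half of the degrees of freedom available to a coherent receiver.

For a noiseless detector this count is wrong. A trigonometric polynomial is determined by its magnitude up to a constant phase and reflections of its zeros~\cite{walther}. From this, Mecozzi and Shtaif~\cite{mecozzi} deduced that SLD of a bandlimited field loses at most one bit per dimension, whatever the channel and the modulation format. Tasbihi and Kschischang~\cite{tasbihi} carried the bound over to time-limited signals, represented by truncated Fourier series.

Both arguments need the intensity exactly, so all noise must enter before the detector. A photodiode, however, always adds shot noise. Phase retrieval can be severely ill-conditioned~\cite{cahill,barnett}, and the number of exact solutions says little about the set of approximate ones. Rates with noise after the detector have been computed for particular formats~\cite{tukey,plabst1,plabst2}. We know of no counterpart of the one-bit theorem that allows for shot noise and covers all channels and formats.

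This paper gives such a counterpart and shows that it is sharp. Let the received field have $n$ consecutive Fourier modes and at most $P$ photons per mode on average, with $P$ large. Let $I_\coh$ and $I_\sld$ be the information per mode obtained by a shot-noise-limited coherent receiver and by an ideal photon counter. We prove that
\begin{equation}
I_\coh-\theta\log P-O\Big(\log\log P+\frac{\log P}{n}\Big)\le I_\sld\le I_\coh+O(1),
\qquad \theta\triangleq1-\frac1{\sqrt2}.
\label{eq:headline}
\end{equation}
A carrier plus Gaussian modulation with an exponentially decaying spectrum attains the lower bound. In the worst case, therefore, about $29.3\%$ of the degrees of freedom are lost.

We also find the whole trade-off. As $n,P\to\infty$, the possible limits $(d,d')$ of $(I_\coh,I_\sld)/\log P$ are exactly the pairs with $0\le d\le1$ and $\varphi(d)\le d'\le d$, where
\begin{equation}
\varphi(d)\triangleq
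\begin{cases}
0, & 0\le d\le\theta;\\
d-\theta, & \theta\le d\le1-\sqrt2/4;\\
1/(8(1-d)), & 1-\sqrt2/4\le d\le3/4;\\
2d-1, & d\ge3/4.
\end{cases}
\label{eq:phi}
\end{equation}
In particular, every format with full pre-log under coherent detection also has full pre-log under photon counting.

The main step replaces the count of polynomials of equal magnitude by a count of those of nearly equal magnitude. In a fixed dimension, volume problems of this kind are related to the singularities of the map involved; see~\cite{glazer}. Here we need the exact exponent with control of the dimension, and we obtain it from the geometry of the zeros. The zeros of the intensity are those of the field together with their reflections. About half of all pairs of these points lie within one of the two groups. A random subset of density $p$ retains a fraction $p^2$ of all pairs. The constant $1/\sqrt2$ is the solution of $p^2=1/2$.

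Sec.~\ref{sec:setup} describes the model. Sec.~\ref{sec:tools} proves the counting theorem, and Sec.~\ref{sec:capacity} derives the capacity bounds from it. Sec.~\ref{sec:tight} shows that they are tight, and Sec.~\ref{sec:discussion} comments on their scope.

Logarithms are natural. The letter $C$ denotes an absolute constant that may change from line to line, and the constants implied by $O(\cdot)$ are also absolute. As in~\cite{tasbihi}, $\mathbb{T}$ is the unit circle, $Z_f$ is the zero set of a polynomial $f$, and $z^{-\ast}=1/z^\ast$. The norm $\|\cdot\|$ is the root-mean-square value over one period, or over $\mathbb{T}$.

\section{Problem Setup}
\label{sec:setup}

Let $m\ge1$ and $n=2m+1$. Following~\cite{tasbihi}, the received field belongs to
\[
V_m=\Big\{\sum_{j=-m}^{m}b_je^{i2\pi jt},\ 0\le t<1~:~b_j\in\mathbb{C}\Big\}.
\]
A {\it system} is a pair of random variables $(X,Y)$, in which the input $X$ is arbitrary and the received field $Y\in V_m$ satisfies $\E\|Y\|^2\le P$. Nothing else is assumed about their joint law. We write $L\triangleq\log P$ and assume throughout that $L$ exceeds a sufficiently large absolute constant.

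The {\it coherent receiver} observes $Y+W$. Here $W\in V_m$ has independent $\mathcal{CN}(0,1/n)$ coefficients, so that $W(t)\sim\mathcal{CN}(0,1)$. This is ideal heterodyne detection. The {\it SLD receiver} observes the photon arrival times $\Xi$. Given $(X,Y)$, they form a Poisson process on $[0,1)$ with intensity $n|Y(t)|^2$. The noise $W$ is independent of $(X,Y,\Xi)$. Define
\[
I_\coh\triangleq\frac{I(X;Y+W)}{n},\qquad I_\sld\triangleq\frac{I(X;\Xi)}{n}.
\]
A {\it channel} is a conditional law of $Y$ given $X$, together with a set of admissible input laws, each of which gives $\E\|Y\|^2\le P$. Its capacities $C_\coh$ and $C_\sld$ are the suprema of $I_\coh$ and $I_\sld$ over these laws.

Two standard estimates will be used repeatedly. If $W$ is independent of $(Y,U)$ and $\hat Y$ is a function of $U$, then the Gaussian maximum-entropy bound gives
\begin{equation}
I(Y;Y+W\mid U)\le n\log\big(1+\E\|Y-\hat Y\|^2\big).
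\label{eq:gauss}
\end{equation}
If $U$ and $\Xi$ are independent given $Y$, and $s_U(t)>0$ is determined by $U$, then
\begin{equation}
I(Y;\Xi\mid U)\le n\,\E\int_0^1\frac{(|Y|^2-s_U)^2}{s_U}\,dt.
\label{eq:poisson}
\end{equation}
Indeed, the divergence between Poisson processes with intensities $ns$ and $ns'$ is $n\int(s\log(s/s')-s+s')$, which is at most $n\int(s-s')^2/s'$.

\section{On Polynomials of Nearly Equal Magnitude}
\label{sec:tools}

In this section $k\ge1$ and $N=2k$. Until Corollary~\ref{cor:entropy}, $r$ is an integer with $N/\sqrt2\le r\le N$, and $p=r/N$.

For a finite set $J\subset\mathbb{C}$, let $\Delta(J)$ be the product of $|u-u'|$ over all unordered pairs in $J$. Let $\tau(J)$ be the minimum, over spanning trees on $J$, of the product of the truncated edge lengths $\min(1,|u-u'|)$. Both equal $1$ if $|J|\le1$.

The first theorem compares a random subset of a configuration with a splitting of it into two halves.

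\begin{theorem}
\label{thm:subset}
Let $Z=Z^+\cup Z^-$ consist of $N$ distinct points, with $|Z^+|=|Z^-|=k$, and let $K=\prod_{u\in Z}\max(1,|u|)$. If $J$ is a uniformly random $r$-element subset of $Z$, then
\[
\E\log\big(\Delta(J)\tau(J)\big)\ge2p^2\log\big(\Delta(Z^+)\Delta(Z^-)\tau(Z)\big)-N-\log(NK).
\]
\end{theorem}

\begin{proof}
Let $\nu_u=\min(1,\dist(u,Z\setminus\{u\}))$ and $\nu=\prod_u\nu_u$. We use Onsager's device of smearing charges~\cite{onsager}. For $u\in Z^\pm$, spread a charge $\pm1$ uniformly on the circle of radius $\nu_u/2$ about $u$. The total charge is zero, so the logarithmic energy is non-negative~\cite[Lemma~I.1.8]{saff}. The open disks are disjoint, so distinct circles interact as point charges. Hence
\[
2\log\Delta(Z)-4\log\big(\Delta(Z^+)\Delta(Z^-)\big)-\sum_u\log(\nu_u/2)\ge0.
\]
A given pair lies in $J$ with probability $p^2-p(1-p)/(N-1)$. Hadamard's inequality gives $\Delta(Z)\le N^{N/2}K^{N-1}$. Therefore
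\begin{equation}
\E\log\Delta(J)\ge2p^2\log\big(\Delta(Z^+)\Delta(Z^-)\big)+\frac{p^2}{2}\log\nu-N-\log(NK).
\label{eq:vand}
\end{equation}

For $0<x<1$, join two points if their distance is less than $x$, and let $c_J(x)$ be the number of components of the resulting graph on $J$. By Kruskal's algorithm, an optimal tree on $J$ has $|J|-c_J(x)$ edges shorter than $x$. Thus
\[
-\log\tau(J)=\int_0^1\big(|J|-c_J(x)\big)\frac{dx}{x},\qquad
-\log\nu=\int_0^1e(x)\frac{dx}{x},
\]
where $e(x)$ is the number of non-isolated points of the graph on $Z$. Since $e(x)\le2(N-c_Z(x))$, we have $\nu\ge\tau(Z)^2$.

Let the components of the graph on $Z$ have sizes $s_1,s_2,\ldots$. The set $J$ misses a component of size $s$ with probability at most $(1-p)^s$, and $c_J(x)$ is at least the number of components that $J$ meets. Consequently,
\[
(N-c_Z(x))-\E(r-c_J(x))\ge\sum_i\big((1-p)s_i-(1-p)^{s_i}\big)\ge\frac{1-p^2}{2}\,e(x).
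\]
In the last step, the terms with $s_i=1$ vanish, and $(1-p)^s\le s(1-p)^2/2$ for $s\ge2$. Integration gives
\[
\E\log\tau(J)\ge\log\tau(Z)-\frac{1-p^2}{2}\log\nu.
\]
Add this to (\ref{eq:vand}). The coefficient of $\log\nu$ becomes $p^2-1/2\ge0$, and $\nu\ge\tau(Z)^2$ completes the proof.
\end{proof}

The next theorem bounds from below the Jacobian that arises when clusters of zeros are moved together. In a rooted forest, we write $w\succeq u$ if $w$ is $u$ or a descendant of $u$.

\begin{theorem}
\label{thm:minor}
Let $Z$ consist of $N$ distinct points, and let $\Pi(z)=z^{r+1}-\omega^{r+1}$, where $\omega\in\mathbb{T}$ and $\dist(Z,Z_\Pi)\ge1/(4N^2)$. Take a rooted forest on $Z$ and numbers $\rho_u$ such that $\rho_u\ge1$ if $u$ is a root, and $\rho_u\ge|u-u'|$ if $u$ has parent $u'$. Then the matrix
\[
M_{lu}=\rho_u\sum_{w\succeq u}\frac{w^l}{\Pi(w)},\qquad0\le l<r,\quad u\in Z,
\]
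has an $r\times r$ minor of modulus at least $N^{-CN}Q_r$, where
\[
Q_j\triangleq\max_{J\subseteq Z,\ |J|=j}Q(J),\qquad
Q(J)\triangleq\frac{\Delta(J)\tau(J)}{\prod_{u\in J}|\Pi(u)|}.
\]
\end{theorem}

\begin{proof}
Let $R$ be a monic polynomial of degree $j<r$. Put $\Phi=R/\Pi$ and $c_u=\rho_u\sum_{w\succeq u}\Phi(w)$. We claim that
\begin{equation}
\sum_u|c_u|\ge\frac{Q_{j+1}}{24N^4Q_j}.
\label{eq:row}
\end{equation}
Granting this, the Euclidean distance from row $j$ of $M$ to the span of the earlier rows is at least $N^{-C}Q_{j+1}/Q_j$. The product of these distances is $\det(MM^\ast)^{1/2}$, and $Q_0=1$. The Cauchy--Binet formula then proves the theorem.

To prove the claim, let $h(z)=\min(1,\dist(z,Z_R\cup Z_\Pi))$. Put $\psi=h\Phi^\ast/|\Phi|$, with $\psi=0$ where $h=0$. Since $h|\Phi'/\Phi|\le2r$, the function $\psi$ is Lipschitz with constant $1+2r\le3N$. Also $|\psi|\le1$. Write $\psi(w)$ as its value at the root plus its increments along the path to $w$. This gives
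\begin{equation}
\sum_{w\in Z}h(w)|\Phi(w)|=\sum_{w\in Z}\psi(w)\Phi(w)\le3N\sum_u|c_u|.
\label{eq:test}
\end{equation}

Now let $J$ attain $Q_{j+1}$, and put $d_u=\min(1,\dist(u,J\setminus\{u\}))$, with $d_u=1$ if $j=0$. Call $u\in J$ {\it covered} if $R$ has a zero $w_u$ with $|w_u-u|<d_u/(2N)$. These zeros are distinct for distinct $u$. Let $J'$ be the set of uncovered points. Dividing $R$ by the factors $z-w_u$ leaves a monic polynomial $\tilde R$ of degree $|J'|-1$. In particular $J'$ is not empty, and Lagrange interpolation gives
\[
\sum_{u\in J'}\frac{\tilde R(u)}{\prod_{u'\in J'\setminus\{u\}}(u-u')}=1.
\]
Choose $u\in J'$ whose term has modulus at least $1/N$. For each covered $u'$ we have $|u-w_{u'}|\ge(1-\frac1{2N})|u-u'|$. Hence
\[
|R(u)|\ge\frac1{2N}\prod_{u'\in J\setminus\{u\}}|u-u'|.
\]
As $u$ is uncovered, $h(u)\ge d_u/(4N^2)$. Attaching $u$ to its nearest neighbor shows that $\tau(J)\le d_u\tau(J\setminus\{u\})$. Therefore
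\[
h(u)|\Phi(u)|\ge\frac{Q(J)}{8N^3Q(J\setminus\{u\})}\ge\frac{Q_{j+1}}{8N^3Q_j}.
\]
Together with (\ref{eq:test}), this proves (\ref{eq:row}).
\end{proof}

We can now count. A {\it lattice polynomial} is a polynomial of degree at most $k$ with coefficients in $\mathbb{Z}+i\mathbb{Z}$.

\begin{theorem}
\label{thm:count}
Let $A\ge3$ and $\Lambda=(2k\log A)^{Ck}A^C$. The lattice polynomials $F$ with $\|F\|\le A$ can be partitioned into at most $\Lambda$ classes. Each class $\mathcal{F}$ has a number $G>0$ such that $|\mathcal{F}|\le\Lambda G$ and, for every real $a\in\mathcal{L}^2(\mathbb{T})$ and every $\delta\ge1$,
\[
\#\big\{F\in\mathcal{F}:\||F|-a\|\le\delta\big\}\le\Lambda\,\delta^{3k}A^{(4p^2-2p)k}G^{1-2p^2}.
\]
\end{theorem}

\begin{proof}
We write $\lesssim$ for an inequality that holds up to a factor of the form $\Lambda$. The {\it cell} of $F$ is the unit cube $F+[0,1)^{2k+2}$ in the real and imaginary parts of the coefficients. Every $f=\sum_jb_jz^j$ in the cell satisfies $|f|\le3kA$ on $\mathbb{T}$.

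{\it Step 1: Types.}
Let $S(z)=z^kf(z)f(z^{-\ast})^\ast$. Its discriminant is a nonzero polynomial in $d=2k+2$ real variables, of degree at most $q=8k$, with coefficients in $\mathbb{Z}+i\mathbb{Z}$. For $\eta\le1$, a monic polynomial of degree at most $q$ in one real variable has modulus at least $\eta^q$ outside a set of length $2q\eta$. Apply this to one variable at a time, with $\eta=1/(8dq)$. It shows that the discriminant has modulus at least $\eta^{dq}$ on three quarters of each cell. Call $f$ {\it regular} if this bound holds and $|b_0|,|b_k|\ge1/8$. At least half of each cell is regular.

For regular $f$, let $Z^+=\{z_1,\ldots,z_k\}$ be its zeros, labeled in lexicographic order. Let $Z^-=\{z_1^{-\ast},\ldots,z_k^{-\ast}\}$ and $\gamma=|b_0b_k|$. Then $S$ has $N$ distinct zeros $Z=Z^+\cup Z^-$, and
\begin{equation}
|f(\zeta)|^2=\gamma\prod_{u\in Z}|\zeta-u|,\qquad\zeta\in\mathbb{T}.
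\label{eq:intensity}
\end{equation}
With $K$ as in Theorem~\ref{thm:subset}, Jensen's formula gives $\gamma K\le(3kA)^2$. Since $\gamma\ge1/64$, each of $\gamma$, $1/\gamma$ and $K$ is at most $C(kA)^2$. The discriminant has modulus $\gamma^{2N-2}\Delta(Z)^2$, and all distances in $Z$ are at most $2K$. Hence every distance in $Z$ has logarithm $O(k^2\log(kA))$.

Take a tree attaining $\tau(Z)$, delete its edges of length at least $1$, and root each component, making all choices by a fixed rule on the labels. If $u$ has parent $u'$, put $v_u=u-u'$ and let $\rho_u$ be $|v_u|$ rounded up to an integer power of two. If $u$ is a root, put $v_u=u$ and let $\rho_u$ be $\max(1,|u|)$ rounded up in the same way. Then $\prod_u\rho_u\le2^NK\tau(Z)$. Finally, let $G$ be
\[
\gamma^k\Delta(Z^+)\Delta(Z^-)\tau(Z)
\]
rounded up to an integer power of two, so that $|\log G|\le Ck^4\log(kA)$.

The {\it type} of $f$ consists of the labeled forest, the numbers $\rho_u$, and $G$. The number of types is at most
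\[
(N+1)^N\big(Ck^4\log(kA)\big)^{N+1}\lesssim1.
\]
Let $\Omega$ be the set of regular polynomials of one type in the union of the cells.

{\it Step 2: The volume of $\Omega$.}
Put $\beta=\log|b_k|$. The real Jacobian of the map from $(b_k,z_1,\ldots,z_k)$ to the coefficients is $|b_k|^{2k}\Delta(Z^+)^2$. The area element of $z_i$ is $\frac12|z_i|^2|dz_i\wedge dz_i^{-\ast}|$, and $\Delta(Z^+)=\Delta(Z^-)\prod_i|z_i|^{k-1}$. The linear map from the points $u$ to the $v_u$ has determinant $1$. The volume element on $\Omega$ is therefore
\begin{equation}
2^{-k}\gamma^{k+1}\Delta(Z^+)\Delta(Z^-)\,|\mu|\,d\arg b_k\lesssim\frac{G}{\prod_u\rho_u}\,|\mu|\,d\arg b_k,
\qquad\mu\triangleq d\beta\wedge\bigwedge_{u\in Z}dv_u.
\label{eq:element}
\end{equation}

Fix $\arg b_k$. Let $g_0,\ldots,g_N$ be chosen among the functions $\beta$, $v_u$, and $|f(\zeta)|$ with $\zeta\in\mathbb{T}$ fixed. Suppose that, on a measurable subset of $\Omega$, each $g_i$ stays in a disk of radius $R_i$. Then, over that subset,
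\begin{equation}
\int|dg_0\wedge\cdots\wedge dg_N|\lesssim\prod_iR_i.
\label{eq:area}
\end{equation}
To see this, split each $g_i$ into real and imaginary parts, which bounds the integrand by a sum of at most $2^{N+1}$ real Jacobians. After squaring or clearing denominators, prescribing the value of one such part is a polynomial equation of degree at most $N+2$ in $|b_k|$, $\operatorname{Re}z_i$ and $\operatorname{Im}z_i$. By B\'ezout's theorem, $N+1$ such equations have at most $(N+2)^{N+1}$ nondegenerate solutions~\cite[Sec.~11.5]{bcr}. The area formula now gives (\ref{eq:area}).

Applying (\ref{eq:area}) to $\beta$ and the $v_u$, and using (\ref{eq:element}), we obtain
\begin{equation}
\operatorname{vol}(\Omega)\lesssim G.
\label{eq:vol1}
\end{equation}

{\it Step 3: The volume of $\Omega_a\triangleq\{f\in\Omega:\||f|-a\|\le\delta\}$.}
Let $\omega$ be uniform on $\mathbb{T}$. Put $\zeta_j=\omega e^{i2\pi j/(r+1)}$ and $x_j=|f(\zeta_j)|$ for $0\le j\le r$. Let $\Pi$ be the monic polynomial with zeros $\zeta_j$. For a given $f\in\Omega_a$, each of the conditions
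\[
\dist(Z,Z_\Pi)\ge\frac1{4N^2},\qquad\max_j|x_j-a(\zeta_j)|\le2N\delta
\]
fails with probability at most $1/4$, by the union bound and Markov's inequality, respectively. By Fubini's theorem, we can fix $\omega$ so that both hold on at least half of the volume of $\Omega_a$. We work on that part.

By (\ref{eq:intensity}), $\prod_{u\in Z}|\Pi(u)|=\gamma^{-(r+1)}\prod_jx_j^2$. Bound $\log Q_r$ from below by the average of $\log Q(J)$ over all $r$-element subsets. Theorems~\ref{thm:subset} and~\ref{thm:minor} then give a set $\mathcal{E}$ of $r$ columns with
\begin{equation}
|\det M_{\mathcal{E}}|\gtrsim\big(\Delta(Z^+)\Delta(Z^-)\tau(Z)\big)^{2p^2}\gamma^{p(r+1)}\prod_jx_j^{-2p}\gtrsim G^{2p^2}\prod_jx_j^{-2p},
\label{eq:bigminor}
\end{equation}
where we used $pr=2p^2k$. At the cost of a factor $2^N$ in volume, we may fix the labels in $\mathcal{E}$.

Differentiating $x_j^2=|b_k|^2\prod_i(\zeta_j-z_i)(\zeta_j-z_i)^\ast$ gives
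\[
d\log x_j^2=\Big(2\,d\beta-\sum_{u\in Z^-}\frac{du}{u}\Big)+\sum_{u\in Z}\frac{du}{u-\zeta_j}.
\]
For $0\le l\le r$, let $\alpha_l=\sum_j\lambda_{lj}\,d\log x_j^2$ with $\lambda_{lj}=\zeta_j^l/\Pi'(\zeta_j)$. By partial fractions, $\sum_j\lambda_{lj}/(u-\zeta_j)=u^l/\Pi(u)$. Moreover, $\sum_j\lambda_{lj}$ equals $0$ for $l<r$ and $1$ for $l=r$. Hence
\[
\alpha_l=\sum_uM_{lu}\frac{dv_u}{\rho_u}\qquad(l<r),
\]
while $\alpha_r$ is $2\,d\beta$ plus a combination of the $dv_u$. Since $|\lambda_{lj}|=1/(r+1)$, we have $|\det(\lambda_{lj})|\le1$. It follows that
\[
\Big|\bigwedge_{j=0}^rdx_j\wedge\bigwedge_{u\notin\mathcal{E}}dv_u\Big|
\ge\frac{|\det M_{\mathcal{E}}|\prod_j(x_j/2)}{\prod_{u\in\mathcal{E}}\rho_u}\,|\mu|
\gtrsim\frac{G^{2p^2}A^{-(2p-1)r}}{\prod_{u\in\mathcal{E}}\rho_u}\,|\mu|.
\]
The last step uses (\ref{eq:bigminor}), $x_j\le3kA$ and $2p>1$. Substitute this bound into (\ref{eq:element}), and apply (\ref{eq:area}) with radius $2N\delta$ for each $x_j$ and radius $\rho_u$ for each $v_u$, $u\notin\mathcal{E}$. The factors $\rho_u$ cancel. As $r=2pk$ and $r+1\le3k$, we get
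\begin{equation}
\operatorname{vol}(\Omega_a)\lesssim\delta^{3k}A^{(4p^2-2p)k}G^{1-2p^2}.
\label{eq:vol2}
\end{equation}

{\it Step 4: Counting.}
Assign each $F$ to a type that occupies the largest volume in its cell. This volume is $\gtrsim1$, so (\ref{eq:vol1}) gives $|\mathcal{F}|\lesssim G$. If $\||F|-a\|\le\delta$, then $\||f|-a\|\le3k\delta$ throughout the cell of $F$. The second bound thus follows from (\ref{eq:vol2}), with $3k\delta$ in place of $\delta$.
\end{proof}

\begin{corollary}
\label{cor:entropy}
Let $F$ be a random lattice polynomial, and let $a_U$ be a real function determined by a random variable $U$. Suppose that $\E\|F\|^2\le P_0$ and $\E\||F|-a_U\|^2\le D$, where $P_0\ge3$ and $D\ge1$. Then, for every real $p\in[1/\sqrt2,1]$,
\[
H(F\mid U)+(2p^2-1)H(F)\le(2p^2-p)k\log P_0+Ck\log(2kD\log P_0)+C\log P_0.
\]
\end{corollary}

\begin{proof}
We have $H(F)\le Ck\log P_0$. Rounding $p$ up to a multiple of $1/N$ therefore changes both sides by $O(\log P_0)$, and we may assume $p=r/N$.

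Let $A\ge4$ and $\delta\ge1$ be the least powers of two that bound $\|F\|$ and $\||F|-a_U\|$, respectively. Then $\E A^2\le10P_0$ and $\E\delta^2\le5D$. The entropy of a non-negative integer variable is at most one plus its mean, so $H(A)\le C\log P_0$ and $H(\delta)\le C\log(2D)$.

Describe $F$ by giving $A$, then its class in Theorem~\ref{thm:count}, and then its index in the class. When $U$ is known, give $\delta$ as well. This yields
\begin{align*}
H(F)&\le H(A)+2\E\log\Lambda+\E\log G,\\
H(F\mid U)&\le H(A)+H(\delta)+2\E\log\Lambda+3k\,\E\log\delta+(2p^2-p)k\,\E\log A^2-(2p^2-1)\E\log G.
\end{align*}
Multiply the first line by $2p^2-1\ge0$ and add it to the second. The finite term $\E\log G$ cancels, and Jensen's inequality bounds the rest.
\end{proof}

\section{Capacity Relative to Coherent Detection}
\label{sec:capacity}

The error in Corollary~\ref{cor:entropy} grows like $\log k$ per dimension, so we cannot yet let $m\to\infty$. The next theorem removes this dependence by cutting the field into short blocks.

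\begin{theorem}
\label{thm:uniform}
Let $Y\in V_m$ satisfy $\E\|Y\|^2\le P$, and let $W$ be independent of $(Y,U)$. Suppose that $\E\||Y|-a_U\|^2\le D$ for a real function $a_U$ determined by $U$, where $D\ge1$. Then, for every $p\in[1/\sqrt2,1]$,
\[
I(Y;Y+W\mid U)+(2p^2-1)I(Y;Y+W)\le(2p^2-p)nL+Cn\log(DL)+CL.
\]
\end{theorem}

\begin{proof}
We identify a trigonometric polynomial having $k+1$ consecutive coefficients with a polynomial of degree at most $k$. This preserves magnitudes.

Suppose first that $n<L^3$. Round the coefficients of $Y$ to obtain a lattice polynomial $F$, with $k=2m$ and $\|Y-F\|^2\le n/2$. By the chain rule and (\ref{eq:gauss}),
\[
I(Y;Y+W\mid U)\le H(F\mid U)+n\log(1+n),
\]
and the same holds without $U$. Corollary~\ref{cor:entropy}, with parameters $2P+n$ and $2D+n$, gives the result.

Now let $n\ge L^3$. Extend $y(t)=Y(t/n)$ and $a(t)=a_U(t/n)$ to $\mathbb{R}$ with period $n$. The frequencies of $y$ lie in $[-\frac12,\frac12]$. Put $B=\lfloor n/L^3\rfloor$ and $\ell=n/B\in[L^3,2L^3]$. Let $\kappa$ be the probability density proportional to
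\[
\Big(\frac{\sin(t/L^2)}{t/L^2}\Big)^{2\lceil L\rceil}.
\]
Its spectrum lies in $[-1/L,1/L]$. Its mass outside $[-3L^2,3L^2]$ is at most $(2/5)^{2L}\le1/P$, because $|\sin x/x|\le1/|x|$ everywhere and $\sin x/x\ge5/6$ on $[-1,1]$.

For $b\in\mathbb{Z}$, let $w_b=1_{[b\ell,(b+1)\ell)}\ast\kappa$. Let $\mathcal{I}_b=[b\ell-3L^2,(b+1)\ell+3L^2)$, an interval of length $T=\ell+6L^2$. Each $t$ lies in at most two of these intervals, and
\[
\sum_bw_b(t)=1,\qquad\sum_jw_b(t+jT)\le1,\qquad\sum_{b:\,t\notin\mathcal{I}_b}w_b(t)\le\frac1P.
\]
Define $f_b(t)=\sum_j(yw_b)(t+jT)$. By Poisson summation, $f_b$ is a trigonometric polynomial of period $T$ with $k+1$ coefficients, where $k=2\lfloor(\frac12+\frac1L)T\rfloor$. Note that $k\le CL^3$ and $Bk\le n(1+C/L)$. The Cauchy--Schwarz inequality and the periodicity of $y$ give
\begin{equation}
\sum_{b=0}^{B-1}\int_{\mathcal{I}_b}|f_b-yw_b|^2\le\sum_{b=0}^{B-1}\int_{\mathbb{R}\setminus\mathcal{I}_b}w_b|y|^2\le\frac{n\|Y\|^2}{P}.
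\label{eq:alias}
\end{equation}

For $0\le b<B$, round the coefficients of $f_b$ to obtain $F_b$, so that $\|F_b-f_b\|^2\le k$. Take norms over $\mathcal{I}_b$, and use (\ref{eq:alias}), $BT\ge n$ and $\sum_bw_b^2\le1$. This gives
\[
\frac1B\sum_{b=0}^{B-1}\E\|F_b\|^2\le CP,\qquad
\frac1B\sum_{b=0}^{B-1}\E\||F_b|-aw_b\|^2\le C(D+k).
\]
Apply Corollary~\ref{cor:entropy} to each block and sum, using Jensen's inequality and $BL\le n$:
\begin{equation}
\sum_{b=0}^{B-1}\big(H(F_b\mid U)+(2p^2-1)H(F_b)\big)\le(2p^2-p)nL+Cn\log(DL).
\label{eq:blocks}
\end{equation}

Finally, put $F_{b+B}(t)=F_b(t-n)$ and $\hat y=\sum_{b\in\mathbb{Z}}1_{\mathcal{I}_b}F_b$. Then
\[
y(t)-\hat y(t)=\sum_{b:\,t\in\mathcal{I}_b}(yw_b-F_b)(t)+y(t)\sum_{b:\,t\notin\mathcal{I}_b}w_b(t),
\]
so $\E\|y-\hat y\|^2\le Ck$ by (\ref{eq:alias}). The chain rule and (\ref{eq:gauss}) give
\[
I(Y;Y+W\mid U)\le\sum_{b=0}^{B-1}H(F_b\mid U)+Cn\log L,
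\]
and the same holds without $U$. Combining these two bounds with (\ref{eq:blocks}) proves the theorem.
\end{proof}

To apply this to the photon counter, we show that it can estimate the magnitude of the field. The second part of the proof adapts a known argument for posterior concentration; see~\cite{zhang}.

\begin{theorem}
\label{thm:estimate}
Every system satisfies $I_\sld\le I_\coh+18$. Moreover, the estimate $a_\Xi(t)=\E[\,|Y(t)|\mid\Xi\,]$ satisfies $\E\||Y|-a_\Xi\|^2\le2L$.
\end{theorem}

\begin{proof}
Use (\ref{eq:poisson}) with $U=Y+W$ and $s_U=|U|^2+1$. Since $\big||Y|^2-s_U\big|\le2|U||W|+|W|^2+1$, the integrand is at most $(1+|W(t)|)^4$, whose mean is less than $18$. Hence $I(Y;\Xi\mid Y+W)\le18n$. By the chain rule, this gives the first assertion, and also
\[
I(Y;\Xi)\le n\log(1+P)+18n\le2nL.
\]

Let $\lambda_y$ be the density of $\Xi$ given $Y=y$, relative to the unit-rate Poisson process. The Hellinger affinity of two such laws is
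\[
\int\sqrt{\lambda_y\lambda_{y'}}=\exp\big(-\tfrac n2\||y|-|y'|\|^2\big).
\]
Let $Y'$ be a conditionally independent copy of $Y$ given $\Xi$, and put
\[
\Gamma=\frac12\log\frac{\lambda_{Y'}(\Xi)}{\lambda_Y(\Xi)}+\frac n2\||Y|-|Y'|\|^2.
\]
Under the product of the laws of $(Y,\Xi)$ and $Y'$, the mean of $e^\Gamma$ is $1$. The Donsker--Varadhan inequality therefore gives $\E\Gamma\le I(Y';Y,\Xi)=I(Y;\Xi)$. The logarithm in $\Gamma$ is the difference of two integrable, identically distributed information densities, so its mean is zero. Thus
\[
\E\||Y|-a_\Xi\|^2=\tfrac12\E\||Y|-|Y'|\|^2\le I(Y;\Xi)/n\le2L.\qedhere
\]
\end{proof}

The main bound now follows.

\begin{theorem}
\label{thm:main}
For every $m\ge1$ and every system,
\begin{equation}
L\,\varphi\Big(\frac{I_\coh}{L}\Big)-C\Big(\log L+\frac Ln\Big)\le I_\sld\le I_\coh+18.
\label{eq:main}
\end{equation}
For every channel, the same inequalities hold with $C_\coh$ and $C_\sld$ in place of $I_\coh$ and $I_\sld$.
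\end{theorem}

\begin{proof}
The upper bound is in Theorem~\ref{thm:estimate}. The chain rule and the data-processing inequality give
\[
nI_\coh\le nI_\sld+I(Y;Y+W\mid\Xi),\qquad nI_\coh\le I(Y;Y+W).
\]
Add $2p^2-1$ times the second inequality to the first, and apply Theorem~\ref{thm:uniform} with $U=\Xi$ and $D=2L$. With $d=I_\coh/L$, we obtain
\[
I_\sld\ge\big(p-2p^2(1-d)\big)L-C(\log L+L/n),\qquad1/\sqrt2\le p\le1.
\]
The choices $p=1/\sqrt2$, $p=1/(4(1-d))$ and $p=1$ give the last three cases of (\ref{eq:phi}). The first case is $I_\sld\ge0$. Since $\varphi$ is continuous and non-decreasing, we may take suprema over input laws.
\end{proof}

As $\varphi(d)\ge d-\theta$, Theorem~\ref{thm:main} contains (\ref{eq:headline}).

\section{Tightness of the Bounds}
\label{sec:tight}

The extremal examples need no propagation noise, so $X=Y$ in this section. The first family is Gaussian.

\begin{theorem}
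\label{thm:example}
Let $0\le c\le1/\sqrt2$ and $A^2=P/L$. Let $Y=A(1+g)$, where $g\in V_m$ has independent coefficients
\[
g_j\sim\mathcal{CN}(0,\sigma_j^2),\qquad\sigma_j^2=\frac{P^{-c|j|/m}}{nL^2}.
\]
Then $\E\|Y\|^2\le2P/L\le P$, and
\[
I_\coh=\Big(1-\frac c2\Big)L+O\Big(\log L+\frac Ln\Big),\qquad
I_\sld=\varphi\Big(1-\frac c2\Big)L+O\Big(\log L+\frac Ln\Big).
\]
For $c=1/\sqrt2$, the loss $I_\coh-I_\sld$ is $\theta L+O(\log L+L/n)$.
\end{theorem}

\begin{proof}
Each $g(t)$ is complex Gaussian with variance at most $L^{-2}$, which gives the power bound. The formula for $I_\coh$ follows from
\[
nI_\coh=\sum_{|j|\le m}\log\big(1+L^{-3}P^{1-c|j|/m}\big).
\]
By Theorem~\ref{thm:main}, it remains to bound $I_\sld$ from above.

Let $S=|Y|^2$, with Fourier coefficients $s_j$, $|j|\le2m$. Put $\sigma_j=0$ for $|j|>m$. Since $|l|+|l-j|\ge|j|$,
\[
\Var(s_j)=A^4\Big(2\sigma_j^2+\sum_l\sigma_l^2\sigma_{l-j}^2\Big)\le\frac{3A^4P^{-c|j|/m}}{nL^2}.
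\]
Let $U=S+AW'$. Here $W'$ is an independent real Gaussian element of $V_{2m}$, whose coordinates in a real orthonormal basis are independent $\mathcal{N}(0,1/(4m+1))$. Thus $W'(t)\sim\mathcal{N}(0,1)$. The Gaussian maximum-entropy bound gives
\begin{equation}
I(Y;U)\le\frac12\sum_{|j|\le2m}\log\big(1+P^{1-c|j|/m}\big)\le\frac{nL}{2}\int_0^2\max(1-cx,0)\,dx+C(n+L).
\label{eq:side}
\end{equation}
Half of the integral is $1-c$ for $c\le1/2$, and $1/(4c)$ otherwise. In both cases it equals $\varphi(1-c/2)$.

Take $s_U=\max(U,A^2/4)$. If $S(t)<A^2/4$, then $|g(t)|>1/2$, an event of probability at most $e^{-L^2/4}$. Also $|S-s_U|\le A|W'|+\frac{A^2}{4}1_{\{|g|>1/2\}}$. Hence
\begin{equation}
\E\int_0^1\frac{(S-s_U)^2}{s_U}\,dt\le8+\tfrac12A^2e^{-L^2/4}\le9.
\label{eq:chi}
\end{equation}
By (\ref{eq:poisson}), $I(Y;\Xi)\le I(Y;U)+9n$, and (\ref{eq:side}) completes the proof.
\end{proof}

The next theorem shows that, for some channels, optimizing the input does not avoid the loss.

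\begin{theorem}
\label{thm:alphabet}
For every $m\ge1$ there is a set $\mathcal{A}\subseteq\{y\in V_m:\|y\|^2\le P\}$ such that the channel $Y=X$ with input alphabet $\mathcal{A}$ has
\[
C_\coh=\theta L+O\big(\sqrt L+L/n\big),\qquad C_\sld\le\sqrt L.
\]
\end{theorem}

\begin{proof}
Use the preceding construction with $c=1/\sqrt2$. By (\ref{eq:side}),
\[
I(Y;Y+W\mid U)\ge I(Y;Y+W)-I(Y;U)\ge\theta nL-C(n\log L+L).
\]
For each value of $U$, define
\[
\mathcal{A}_U=\Big\{y\in V_m~:~\|y\|^2\le P,\ \int_0^1\frac{(|y|^2-s_U)^2}{s_U}\,dt\le\sqrt L\Big\}.
\]
By (\ref{eq:chi}) and Markov's inequality, the event $Y\notin\mathcal{A}_U$ has probability $q\le C/\sqrt L$. Conditioning also on the indicator of this event lowers $I(Y;Y+W\mid U)$ by at most $\log2$. By (\ref{eq:gauss}), the event itself contributes at most $qn\log(1+P/q)\le Cn\sqrt L$.

Hence, for some value $u$, the law of $Y$ given $U=u$ and $Y\in\mathcal{A}_u$ has $I_\coh\ge\theta L-C(\sqrt L+L/n)$. Take $\mathcal{A}=\mathcal{A}_u$. By (\ref{eq:poisson}), every law on $\mathcal{A}$ has $I_\sld\le\sqrt L$. The upper bound on $C_\coh$ now follows from Theorem~\ref{thm:main}.
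\end{proof}

\begin{corollary}
\label{cor:region}
A pair $(d,d')$ is the limit of $(I_\coh/L,I_\sld/L)$ along some sequence of systems with $m\to\infty$ and $P\to\infty$ if and only if $0\le d\le1$ and $\varphi(d)\le d'\le d$.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:main} and $I_\coh\le\log(1+P)$. For sufficiency, $Y=0$ gives $(0,0)$, and Theorem~\ref{thm:alphabet} gives $(\theta,0)$. Theorem~\ref{thm:example} gives the graph of $\varphi$ over $[1-\sqrt2/4,1]$, which ends at $(1,1)$. The region is the convex hull of these points. Mixing two laws of $Y$ averages both $nI_\coh$ and $nI_\sld$ to within $\log2$, so the whole hull is attained.
\end{proof}

The same results determine how large the set of approximate solutions of one-dimensional Fourier phase retrieval can be.

\begin{corollary}
\label{cor:cover}
Let $a$ be real with $\|a\|\le1$, and let $\varepsilon>0$ be below a small absolute constant. Then $\{y\in V_m:\||y|-a\|\le\varepsilon\}$ can be covered by $\mathcal{M}$ balls of radius $\varepsilon$, where
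\[
\log\mathcal{M}\le(2-\sqrt2)\,n\log\frac1\varepsilon+Cn\log\log\frac1\varepsilon+C\log\frac1\varepsilon.
\]
The constant $2-\sqrt2$ cannot be lowered.
\end{corollary}

\begin{proof}
Scale the set by $1/\varepsilon$, and let $Y$ be uniform on a maximal $1$-separated subset, of size $\mathcal{M}$. Given $Y+W$ and $R=\lceil\|W\|\rceil$, at most $(2R+1)^{2n}$ values of $Y$ remain. Thus $\log\mathcal{M}\le I(Y;Y+W)+Cn$. Apply Theorem~\ref{thm:uniform} with constant $U$, $D=1$, $P=4/\varepsilon^2$ and $p=1/\sqrt2$.

Conversely, every $y$ in the alphabet $\mathcal{A}_u$ above satisfies $\||y|-\sqrt{s_u}\|\le L^{1/4}$. If $\mathcal{M}$ balls of radius $L^{1/4}$ cover $\mathcal{A}_u$, then (\ref{eq:gauss}) gives $nC_\coh\le\log\mathcal{M}+n\log(1+\sqrt L)$. Scale by $1/(2\sqrt P)$, so that $\varepsilon=L^{1/4}/(2\sqrt P)$, and let $n$ and $P$ grow.
\end{proof}

\section{Discussion}
\label{sec:discussion}

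The Poisson model enters the lower bound only through Theorem~\ref{thm:estimate}. Let $U$ be the output of any detector from which $|Y|$ can be estimated with mean-square error at most $D$, where $D\ge1$. The lower bound in (\ref{eq:main}) then holds for $I(X;U)/n$, with $\log(DL)$ in place of $\log L$. For example, $U$ may be the exact intensity of a time-limited field $\tilde Y$ with infinitely many Fourier coefficients, whose projection onto $V_m$ is $Y$. In that case one can take $D=\max(1,\E\|\tilde Y-Y\|^2)$.

The loss $\theta\log P$ is a worst case over channels and formats. Formats that are nearly optimal for the unrestricted coherent channel behave much better. If $I_\coh\ge\log P-\Gamma$ for some $\Gamma\ge0$, then Theorem~\ref{thm:main} gives
\[
I_\sld\ge\log P-2\Gamma-O\big(\log\log P+n^{-1}\log P\big).
\]
All bounds are uniform in $m$, so the limits $m\to\infty$ and $P\to\infty$ may be taken in either order.

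Our results are sharp at the level of the pre-log. We have not determined whether the term $\log\log P$ in (\ref{eq:headline}) can be replaced by a constant. We have also not optimized the absolute constants, so the bounds are not meant as numerical estimates at moderate photon numbers.

\end{document}
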